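\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\inpr}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Mistake Bounds in Almost-Linear Total Time for\\ Online Inverse Linear Optimization under M-Convex Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
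In online inverse linear optimization, a \emph{learner} recommends actions and observes the choices of an \emph{agent} who maximizes a hidden linear objective in dimension $d$. For M-convex action sets, which include matroids and pairwise comparisons, Oki and Sakaue (2026) showed that $O(d\log d)$ mistakes suffice, and that $O((C+1)d\log d)$ suffice when $C$ rounds are corrupted. Their learner approximates a center of gravity, at a cost of $\tilde O(d^6)$ per round. We give a deterministic learner that makes $O(d\log d)$ mistakes and spends $d^{1+o(1)}$ time on updates \emph{in total}, over an arbitrarily long horizon. It commits to an objective vector before seeing the action set, and it evaluates any coordinate of this vector in $d^{o(1)}$ time. With an unknown number $C$ of corruptions, it makes $O(d\log d+Cd)$ mistakes in $d^{o(1)}$ amortized time per mistake. This mistake bound is optimal in both $d$ and $C$ among deterministic learners that commit in this way. In particular, a total order can be learned from adversarial comparisons with the optimal number of mistakes in almost the time needed to sort. The method is a cutting-plane algorithm whose state is a network flow. Each counterexample yields constant progress through a change on only $d^{o(1)}$ arcs.
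\end{abstract}

\section{Introduction}\label{sec:intro}
Online inverse linear optimization \citep{BPS17}, or contextual recommendation \citep{Gol21}, is the problem of learning an objective from a stream of decisions. In round $t$, an agent solves
\begin{equation}\label{eq:agent}
\text{maximize}\ \inpr{w^*,x}\qquad\text{subject to}\ x\in X_t,
\end{equation}
where $w^*\in\R^d$ is fixed and hidden. A learner solves the same problem with an estimate $\hat w_t$ in place of $w^*$, and then sees the agent's solution. It makes a \emph{mistake} if the two solutions differ. Its \emph{regret} is the total objective value that it loses.

\citet{OS26} studied the case where every $X_t$ is \emph{M-convex}. Examples are choosing an item from a menu, a spanning tree of a graph, or an allocation of identical units under nested capacities. They bounded the number of mistakes, and hence the regret, by $O(d\log d)$. This is the cost of sorting the coordinates of $w^*$, and it requires no margin.

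The running time is much further from that of sorting. The estimate is the center of gravity of an order polytope, which they approximate by a random walk in $\tilde O(d^6)$ time. Their cheaper alternative, a topological sort, has an $O(d^2)$ mistake bound. General cutting-plane methods retain $O(d\log d)$ mistakes with quadratic time per update, and the perceptron has constant update time with a cubic mistake bound; see Table~\ref{tab:bounds}. Moreover, a method that rewrites its estimate after every mistake needs $\Omega(d^2\log d)$ time in total, however quickly it decides what to write. This raises the question of whether the optimal mistake bound is compatible with updates almost as cheap as the perceptron's.

\begin{table}[tb]
\centering
\caption{Mistake bounds under M-convex action sets. Rows without $C$ concern uncorrupted feedback. Rows marked $\dagger$ result from running the cited method on the pairs of Lemma~\ref{lem:pair}, with the vector of ranks as the target. Times may be amortized and exclude oracle calls to $X_t$.}\label{tab:bounds}
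\medskip
{\small
\begin{tabular}{lllll}
\toprule
& Reference & Mistakes & Time per update & Note\\
\midrule
Upper & Perceptron \citep{Nov62}$^\dagger$ & $O(d^3)$ & $O(1)$ & \\
& \citet{GRS93}$^\dagger$ & $O(d\log d)$ & $\mathrm{poly}(d)$ & Randomized\\
& \citet{JLSW20}$^\dagger$ & $O(d\log d)$ & $O(d^2)$ & Randomized\\
& \citet{Zhou26}$^\dagger$ & $O(d^2)$ & $O(d^2)$ & \\
& \citet{OS26} & $O(d^2)$ & $O(d^2)$ & \\
& \citet{OS26} & $O((C+1)d\log d)$ & $\tilde O(d^6)$ & Randomized\\
& This work & $O(d\log d+Cd)$ & $d^{o(1)}$ & Deterministic, proper\\
\midrule
Lower & Theorem~\ref{thm:lower} & $\Omega(d\log d+Cd)$ & & Deterministic, proper\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Our Contribution}
We show that the two are compatible. Our learner is deterministic and \emph{proper}, meaning that $\hat w_t$ is fixed before $X_t$ is revealed. It stores $\hat w_t$ implicitly and computes coordinates on request.

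\begin{itemize}
\item With uncorrupted feedback, the learner makes $O(d\log d)$ mistakes. All its updates together take $d^{1+o(1)}$ time, and a coordinate of $\hat w_t$ is evaluated in $d^{o(1)}$ time (Theorem~\ref{thm:main}).
\item With $C$ corrupted rounds, it makes $O(d\log d+Cd)$ mistakes without knowing $C$, in $d^{o(1)}$ amortized time per mistake (Theorem~\ref{thm:corrupted}).
\item Every deterministic proper learner can be forced to make $\Omega(d\log d+Cd)$ mistakes, whatever its running time (Theorem~\ref{thm:lower}).
\end{itemize}
To our knowledge, no earlier learner combines $O(d\log d)$ mistakes with $o(d)$ time per update, even for pairwise comparisons.

\paragraph{Approach.}
Like \citet{OS26}, we record observed comparisons as arcs of a directed graph. We replace their volume argument by a potential function of a positive flow on this graph. Arcs are divided into levels, and the flow on an arc doubles from one level to the next. Acyclicity limits the number of levels to $O(\log d)$, and each level needs only $O(d)$ arcs at a time.

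We maintain the flow with two dynamic graph data structures of \citet{CKLMP24}. Both lose a factor $d^{o(1)}$ in accuracy, and the main difficulty is to keep this factor out of the mistake bound. We do so by collecting the gain from each mistake through an explicit, sparse change of the flow. The data structures then only have to preserve that gain. Two lemmas make this possible. Lemma~\ref{lem:sparse} shows that insisting on short flows costs only a constant factor in the number of arcs. Lemma~\ref{lem:label} recovers single coordinates of an estimate from the flow.

\paragraph{Motivation for Sublinear Update Time.}
In recommendation, $d$ is the size of the catalog, while a single round involves only the few items on offer. Our learner's amortized work in a round is proportional to the number of those items, up to a factor $d^{o(1)}$. The result concerns asymptotic complexity: the data structures we invoke are not practical at present.

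\paragraph{Organization.}
Section~\ref{sec:prelim} gives the setting and the tools we cite. Section~\ref{sec:warmup} presents the flow algorithm with exact linear algebra as a warm-up, and Section~\ref{sec:main} makes it fast. Section~\ref{sec:corrupted} treats corruptions, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusion} concludes. The appendix proves Lemma~\ref{lem:label}.

\subsection{Related Work}
For general action sets in the Euclidean unit ball, horizon-independent regret is now well understood. \citet{Cai26} obtained $O(d)$ regret with an efficient proper learner, and \citet{Sak26} obtained the optimal rate $O(\sqrt d)$. \citet{Gup26} attained this rate deterministically in polynomial time, and \citet{Zhou26} did so with $O(d^2)$ operations per round. These results bound the regret for $\norm{w^*}_2\le1$. The normalized vector of ranks has gaps of order $d^{-3/2}$, so they give $O(d^2)$ mistakes in our setting. \citet{Kit26} bounds mistakes for general integer action sets under a margin condition, with quadratic work and a projection per mistake.

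When all action sets have the form $\{\e_u,\e_v\}$, our problem is that of learning a total order. \citet{GRS93} solved it with $O(d\log d)$ mistakes by approximately counting linear extensions. \citet{MT94} turned cutting-plane methods, such as that of \citet{Vai96}, into mistake-bounded learners.

Several ideas in our proofs have precedents. Discarding a constraint once the iterate has moved far relative to it, and counting the remaining constraints by a determinant, go back to \citet{AV95}. Our warm-up is closest to the revocable quadratic updates of \citet{Gup26} and \citet{Zhou26}, and can be read as a version of them in flow variables. Improving a potential along minimum-ratio cycles is due to \citet{CKLPPS22}, and \citet{BLS23} adapted it to arc insertions. In that framework, dual vertex potentials exist but are not directly accessible, as \citet[Section~2.3]{Liu25} points out. Our way of accessing them combines a hierarchy of terminal sets \citep{KMP24} with Lipschitz extension by partitions of unity \citep{LN05}, using cluster weights similar to those of \citet{RGHZL22}.

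\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.}
We write $[d]=\{1,\dots,d\}$ and $\e_u$ for the $u$th unit vector. An arc $e$ goes from $e^-$ to $e^+$, and parallel arcs are allowed. A \emph{flow} is any real vector indexed by arcs, and walks may traverse arcs in either direction. A flow $\xi$ is a \emph{unit $u$--$v$ flow} if
\begin{equation}\label{eq:unit}
\sum_e \xi_e\,\bigl(y(e^+)-y(e^-)\bigr)=y(v)-y(u)\qquad\text{for all }y,
\end{equation}
and a \emph{circulation} if the left-hand side always vanishes. We assume that $d$ exceeds a suitable absolute constant, adding dummy coordinates if necessary.

\subsection{Problem Setting}
In round $t$, a proper learner fixes $\hat w_t\in\R^d$. A finite M-convex set $X_t\subseteq\Z^d$ is then chosen, possibly adaptively. The recommendation $\hat x_t$ is an arbitrary, possibly adversarial, maximizer of $\inpr{\hat w_t,\cdot}$ over $X_t$. Finally, the learner sees the agent's action $x_t\in X_t$. The number of mistakes and the regret are
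\[
M_T=|\{t\in[T]:\hat x_t\ne x_t\}|,\qquad R_T=\sum_{t=1}^T\inpr{w^*,x_t-\hat x_t}.
\]
We adopt the assumptions of \citet{OS26}.
\begin{assumption}
No two coordinates of $w^*$ are equal, and $\inpr{w^*,\cdot}$ varies by $O(1)$ over each $X_t$.
\end{assumption}
The second condition is used only to conclude that $R_T=O(M_T)$.

We count arithmetic operations and comparisons at unit cost. The set $X_t$ is given by a linear optimization oracle, a membership oracle, and a list of the $n_t$ coordinates that vary over it. Actions are written on these coordinates only. Computing $\hat x_t$ thus takes $n_t$ coordinate evaluations of $\hat w_t$ and one optimization call. \emph{Update time} means the time spent initializing and changing the representation of $\hat w_t$.

\subsection{Corrupted Feedback}
Round $t$ is \emph{corrupted} if $x_t$ is feasible but not optimal for \eqref{eq:agent}. At most $C$ rounds are corrupted. The learner knows neither $C$ nor $T$.

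\subsection{M-Convex Set}
\begin{definition}[\citealp{Mur03}]
A non-empty set $X\subseteq\Z^d$ is \emph{M-convex} if, whenever $x,x'\in X$ and $x(u)>x'(u)$, some $v$ with $x(v)<x'(v)$ satisfies $x-\e_u+\e_v\in X$ and $x'+\e_u-\e_v\in X$.
\end{definition}
We use M-convexity only through the following variant of an observation of \citet{OS26}.
\begin{lemma}\label{lem:pair}
If $\hat x_t\ne x_t$, then $O(n_t)$ membership queries find $u\ne v$ such that $\hat w_t(u)\le\hat w_t(v)$ and, unless round $t$ is corrupted, $w^*(u)>w^*(v)$.
\end{lemma}
\begin{proof}
The exchange property excludes $x_t\le\hat x_t$, so some $u$ has $x_t(u)>\hat x_t(u)$. Try all $v$ with $x_t(v)<\hat x_t(v)$ until both $x_t-\e_u+\e_v$ and $\hat x_t+\e_u-\e_v$ are feasible. The optimality of $\hat x_t$ gives the first inequality, and that of $x_t$ gives the second.
\end{proof}
After each mistake, our learners call a procedure \textsc{Update}$(u,v)$ on this pair. They change nothing in other rounds. Let $\pi\colon[d]\to[d]$ rank the coordinates in increasing order of $w^*$. For an arc $e=(u,v)$, put
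\[
r_e=\pi(u)-\pi(v).
\]
Then $1\le|r_e|\le d$. We call $e$ \emph{false} if $r_e<0$. A false arc can only come from a corrupted round.

\subsection{Dynamic Graph Tools}
We use two deterministic data structures. In both, $N$ is known in advance and $c$ is any fixed constant. The first is the minimum-ratio cycle solver, with its step size and accuracy both set to $\varepsilon$.

\begin{proposition}[{\citealp[Theorem~3.8]{CKLMP24}; in the form of \citealp[Definition~2.1 and Theorem~4]{Liu25}}]\label{prop:solver}
Let $q,\varepsilon\in[N^{-c},1]$. Consider an initially empty directed multigraph with at most $N$ vertices and arcs, where arc $a$ has a length $\ell_a\in[N^{-c},N^c]$ and a gradient $g_a\in[-N^c,N^c]$. For some $\gamma=N^{o(1)}$, one can implicitly maintain a circulation $\varphi$ under the following operations.
\begin{enumerate}
\item Insert an arc, with zero flow.
\item \textsc{Step}. This either \emph{succeeds}, or certifies that $|\inpr{g,\Delta}|\le\gamma q\sum_a\ell_a|\Delta_a|$ for every circulation $\Delta$. On success, it adds to $\varphi$ a circulation $\Delta$ with $\sum_a\ell_a|\Delta_a|=\varepsilon$ and $\inpr{g,\Delta}\le-q\varepsilon$, and \emph{reports} some arcs with their flows. For every other arc, $\ell_a\varphi_a$ is within $\varepsilon$ of its value when $a$ was last reported or inserted.
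\item Change the length and gradient of an arc reported by the latest \textsc{Step}.
\end{enumerate}
The first $S$ successful steps report at most $\gamma S/q$ arcs in total. The amortized time is $\gamma$ per operation and per reported arc, after $N\gamma$ time for initialization.
\end{proposition}

The second is a sparse neighborhood cover.

\begin{proposition}[{\citealp[Theorem~4.1]{CKLMP24}}]\label{prop:cover}
Let $G$ be an initially empty undirected multigraph on at most $N$ vertices that undergoes at most $N$ edge insertions and deletions. Let its lengths lie in $[0,N^c]$, and let $D\in[N^{-c},N^c]$. For some $\gamma=N^{o(1)}$, one can explicitly maintain, in total time $N\gamma$, a forest $F$, a map from its nodes to vertices of $G$, and a set of nodes called \emph{representatives}, with the following properties.
\begin{enumerate}
\item Each edge of $F$ maps to an edge or to a single vertex of $G$, so paths of $F$ map to walks of $G$.
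\item Each vertex is the image of at most $\gamma$ representatives. The path between two representatives in one tree maps to a walk of length at most $\gamma D$.
\item Call the set of vertices represented in a tree a \emph{cluster}. Every ball of radius $D$ lies in some cluster.
\end{enumerate}
\end{proposition}
The cited theorem assumes bounded degrees and lengths at least one. To obtain the form above, replace each vertex by a zero-length path that starts at the vertex and has one further node per incident edge. Add $D/(3N)$ to every length, which increases distances by at most $D$. Then use radius $2D$, rescale, and keep only the representatives of original vertices.

We store $F$ in dynamic trees \citep{ST83,AHLT05}. They identify the tree of a node and compute path sums in $O(\log N)$ time, and they list the image of a path in $O(\log N)$ time per edge.

\section{Warm-up: $O(d\log d)$ Mistakes from a Flow}\label{sec:warmup}
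This section assumes uncorrupted feedback and ignores running time.

Each call \textsc{Update}$(u,v)$ creates an arc $e=(u,v)$ on the vertex set $[d]$. The arc has a permanent \emph{level} $j\ge0$, a \emph{scale} $\theta_e=2^j$, and a real variable $z_e$. It is \emph{live} until it is \emph{retired}, after which $z_e$ never changes. We retire an arc as soon as $|z_e|\ge1$. Let $G_j$ be the graph of live arcs of level $j$. We think of $e$ as carrying the flow $\theta_e(2+z_e)$, and we measure progress by
\[
\Phi=\sum_{e\text{ live}}(1-z_e^2).
\]
Between updates, the estimate $\hat w$, initially zero, satisfies
\begin{equation}\label{eq:center}
z_e=\theta_e\bigl(\hat w(e^+)-\hat w(e^-)\bigr)\qquad\text{for all live }e.
\end{equation}

Algorithm~\ref{alg:exact} gives the update. If $u$ and $v$ are well connected at level $j-1$, it can put flow $2\cdot2^j$ on the new arc and return this flow through $G_{j-1}$, while changing $z$ only slightly.

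\begin{algorithm}[t]
\caption{\textsc{Update}$(u,v)$ with exact computation}\label{alg:exact}
\begin{algorithmic}[1]
\State Let $j$ be the least level such that $G_j$ has no unit $u$--$v$ flow $\xi$ with $\norm{\xi}_2\le1/8$.
\State If $j\ge1$, take such a flow $\xi$ in $G_{j-1}$, set $z\gets z-4\xi$, and retire the arcs with $|z_a|\ge1$.
\State Create a live arc $e=(u,v)$ of level $j$ with $z_e=0$.
\State Center $z$, and choose $\hat w$ satisfying \eqref{eq:center}.
\end{algorithmic}
\end{algorithm}

To \emph{center} $z$, compute the maximizer of $\Phi$ among the vectors $(z_e+\Delta_e/\theta_e)_e$, where $\Delta$ is a circulation on the live arcs. Move $z$ towards it along a straight line. If some $|z_e|$ reaches one, retire $e$ and recompute the maximizer. This process terminates and never decreases $\Phi$. At the end, $(z_e/\theta_e)_e$ is orthogonal to all circulations on the live arcs, so \eqref{eq:center} has a solution.

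We need three facts about the number $\tau$ of maximal spanning forests of a multigraph with $d$ vertices and $m$ edges. First, $1\le\tau\le\prod_v(1+\deg v)\le(1+2m/d)^d$, since a rooted forest is determined by its parent edges. Second, adding a bridge leaves $\tau$ unchanged. Third, adding any other edge $uv$ multiplies $\tau$ by $1+R$, by the matrix-tree theorem. Here $R$ is the effective resistance before the addition, that is, the minimum of $\norm{\xi}_2^2$ over unit $u$--$v$ flows.

\begin{theorem}\label{thm:warmup}
With uncorrupted feedback, Algorithm~\ref{alg:exact} achieves $M_T=O(d\log d)$.
\end{theorem}
\begin{proof}
Suppose that $m$ arcs have been created. If $j=0$, Lines~2--3 increase $\Phi$ by one. Otherwise they increase it by
\begin{equation}\label{eq:gain}
1+8\inpr{z,\xi}-16\norm{\xi}_2^2\ \ge\ \tfrac34+8\inpr{z,\xi}.
\end{equation}
By \eqref{eq:unit} and \eqref{eq:center}, $\inpr{z,\xi}=2^{j-1}(\hat w(v)-\hat w(u))\ge0$. Hence $\Phi\ge3m/4$, and at least $3m/4$ arcs are live.

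Next, add the $m_j$ arcs of $G_j$ in order of creation. By Line~1, each one is a bridge when added or multiplies $\tau$ by more than $65/64$. Thus $(65/64)^{m_j-d}\le(1+2m_j/d)^d$, which gives $m_j=O(d)$.

Finally, consider the flow $f_e=\theta_e(2+z_e)$ on all arcs, live or retired. Apart from the creation of level-$0$ arcs, it changes only by circulations. Therefore
\begin{equation}\label{eq:balance}
\sum_e f_er_e=2\sum_{e\text{ of level }0}r_e\le2dm.
\end{equation}
We always have $|z_e|\le3/2$, so $f_e\ge\theta_e/2$. Since every $r_e\ge1$, it follows that $\theta_e\le4dm$, and only $O(\log(dm))$ levels are used. Altogether $m=O(d\log(dm))$, which implies $m=O(d\log d)$.
\end{proof}

\section{$O(d\log d)$ Mistakes in Almost-Linear Total Time}\label{sec:main}
Three parts of Algorithm~\ref{alg:exact} are expensive: finding $\xi$, centering $z$, and solving for $\hat w$. Proposition~\ref{prop:solver} will center $z$ approximately. The resulting error in \eqref{eq:gain} is proportional to $\norm{\xi}_1$, so we need $\xi$ to be short in order to control the error as well as the time. We first deal with $\xi$ and $\hat w$, and then give the algorithm.

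\subsection{Short Flows}
Let $H=\lceil(\log_2d)^4\rceil$. We call $u$ and $v$ \emph{linked} in a multigraph if it has a unit $u$--$v$ flow $\xi$ with
\[
\norm{\xi}_2\le1/24\qquad\text{and}\qquad\norm{\xi}_1\le H/2.
\]
Two vertices can have tiny effective resistance without being linked, for example when they are joined by many long paths. Nevertheless, the linear bound on the size of a level survives.

\begin{lemma}\label{lem:sparse}
There is an absolute integer constant $K$ with the following property. Let $e_1,\dots,e_m$ be non-loop edges on $[d]$, with $m\le d^2$. Suppose that for each $i$, the ends of $e_i$ are not linked in $\{e_1,\dots,e_{i-1}\}$. Then $m\le Kd$.
\end{lemma}
\begin{proof}
Let $\alpha=1/(4\log_2(2m))$. The \emph{volume} of a vertex set is the sum of its current degrees. Starting from the whole graph, we delete all edges by two rules, giving priority to the first.
\begin{enumerate}
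\item If a component has a vertex set $U$ with at most half of its volume, and fewer than $\alpha\operatorname{vol}(U)$ edges leave $U$, delete these edges.
\item Otherwise, take a component $Q$ that has an edge, and delete its edge of largest index.
\end{enumerate}
For the first rule, charge $\alpha$ to each edge end in $U$. Whenever an end is charged, the volume of its component is at least halved. The first rule therefore deletes at most $2m\alpha\log_2(2m)=m/2$ edges.

When the second rule applies, $Q$ has conductance at least $\alpha$. Electrical flows in such graphs are short \citep[cf.][]{KM11}, and we recall why. Let $e=uv$ be the edge being deleted. Let $\mathsf A$ and $\mathsf D$ be the adjacency and degree matrices of $Q$, and put $\mathsf W=(I+\mathsf A\mathsf D^{-1})/2$ and $\chi=\e_u-\e_v$. Since $\mathsf W$ is column-stochastic, and by Cheeger's inequality,
\[
\norm{\mathsf W^i\chi}_1\le\min\bigl\{2,\ 2\sqrt m\,(1-\alpha^2/4)^i\bigr\}.
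\]
The vector $p=\frac12\mathsf D^{-1}\sum_{i\ge0}\mathsf W^i\chi$ solves $(\mathsf D-\mathsf A)p=\chi$. Hence the unit electrical $u$--$v$ flow in $Q$ has $\ell_1$-norm
\[
\sum_{ab\in Q}|p(a)-p(b)|\le\norm{\mathsf Dp}_1=O(\alpha^{-2}\log(2m))=O(\log^3d).
\]

Suppose that $e$ is not a bridge. Let $\xi$ be the unit electrical $u$--$v$ flow in $Q-e$, and let $R=\norm{\xi}_2^2$. The electrical flow in $Q$ equals $\xi/(1+R)$ outside $e$. If $R\le1/576$, then $\norm{\xi}_2\le1/24$ and $\norm{\xi}_1=O(\log^3d)\le H/2$. All edges of $Q-e$ precede $e$, so this contradicts the hypothesis. Thus deleting $e$ divides $\tau$ by more than $577/576$.

No deletion increases $\tau$, and the second rule deletes at most $d$ bridges. Consequently,
\[
\frac m2\le d+\frac{d\ln(1+2m/d)}{\ln(577/576)},
\]
which bounds $m/d$ by a constant.
\end{proof}

We next find flows between linked vertices. The approximation factor of Proposition~\ref{prop:cover} affects only the size of the support, while the Euclidean norm grows by a factor of three.

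\begin{lemma}\label{lem:route}
For some $\sigma=d^{o(1)}$, a multigraph on $[d]$ can be maintained deterministically under edge insertions, edge deletions, and queries \textsc{Route}$(u,v)$. A query either fails or returns a unit $u$--$v$ flow $\xi$ with $\norm{\xi}_2\le1/8$ and at most $\sigma$ non-zero entries. It does not fail if $u$ and $v$ are linked. Starting from the empty graph, $O(d\log d)$ operations take $d^{1+o(1)}$ time.
\end{lemma}
\begin{proof}
Use Proposition~\ref{prop:cover} with unit lengths and $D=H$, and let the integer $\gamma_0=d^{o(1)}$ bound its factor for all $N\le d^2$. Put $h=\gamma_0H^2$, $p=576h$, and $\sigma=ph$. We choose $p$ paths from $u$ to $v$ greedily, in the manner of the Frank--Wolfe method. Let $b_a$ be the number of paths chosen so far that use edge $a$, and write $b(P)=\sum_{a\in P}b_a$. Edges with $b_a>0$ are temporarily deleted from the cover.

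To choose the next path, form an auxiliary graph on $u$, $v$, and the ends of the used edges. It contains each used edge $a$ with cost $b_a$, and a zero-cost edge between any two of its vertices that share a cluster. Find a cheapest $u$--$v$ walk with at most $H$ edges by dynamic programming, and fail if there is none. Replace each zero-cost edge by a walk of at most $\gamma_0H$ unused edges, and remove cycles. The resulting path $P$ has at most $h$ edges.

Let $P'$ be any $u$--$v$ path with at most $H$ edges. The ends of each maximal unused subpath of $P'$ share a cluster. So $P'$ gives an auxiliary walk of cost $b(P')$ with at most $H$ edges, and therefore $b(P)\le b(P')$.

After $p$ iterations, let $\xi$ be the average of the unit flows along the chosen paths. Return it if $\norm{\xi}_2\le1/8$, and fail otherwise. In all cases, restore the deleted edges. A query takes $\mathrm{poly}(\sigma)$ time and $2\sigma$ cover updates, which gives the time bound.

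Now suppose that a flow $\xi^\circ$ links $u$ and $v$. Flow decomposition gives a random $u$--$v$ path $P'$ with $\Pr[a\in P']\le|\xi^\circ_a|$. By Markov's inequality, it has at most $H$ edges with probability at least $1/2$. So no iteration fails, and conditioning on this event shows that $b(P)\le2\sum_ab_a|\xi^\circ_a|\le\norm{b}_2/12$. It follows that
\[
\norm{b+\mathbf 1_P}_2^2\le\norm{b}_2^2+2b(P)+h\le\bigl(\norm{b}_2+\tfrac1{12}\bigr)^2+h.
\]
By induction, $\norm{b}_2\le i/12+\sqrt{hi}$ after $i$ iterations. Hence $\norm{\xi}_2\le\norm{b}_2/p\le1/12+1/24=1/8$.
\end{proof}

\subsection{Evaluating the Estimate}
Consider a multigraph whose arcs have lengths $\ell_e$ and gradients $g_e$. For a walk $W$, let $\ell(W)$ be its length, and let $g(W)$ be the sum of its gradients, with the sign reversed on arcs traversed backwards. The graph is \emph{$\kappa$-balanced} if $|g(W)|\le\kappa\,\ell(W)$ for every closed walk $W$. The certificate in Proposition~\ref{prop:solver} implies this property with $\kappa=\gamma q$.

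\begin{lemma}\label{lem:label}
Fix $\kappa>0$. Consider an initially empty multigraph on at most $N$ vertices, with integer lengths in $[0,N^c]$, under at most $N$ arc insertions and deletions. For some $\Gamma=N^{o(1)}$ independent of $\kappa$, a deterministic data structure processes these updates in total time $N\Gamma$ and has the following property. Whenever the graph is $\kappa$-balanced, its state determines a vector $y$ with
\[
|y(e^+)-y(e^-)-g_e|\le\Gamma\kappa\,\ell_e\qquad\text{for every arc }e,
\]
and any coordinate of $y$ can be computed in time $\Gamma$.
\end{lemma}
The proof, in Appendix~\ref{app:label}, defines $y$ recursively on a smaller graph and interpolates. A coordinate depends on only a few coordinates of the smaller graph, which keeps the recursion cheap.

\subsection{Algorithm and Analysis}
Let $\gamma=d^{o(1)}$ be an integer that bounds $\sigma$ and, for all $N\le d^2$, the factors in Proposition~\ref{prop:solver} and Lemma~\ref{lem:label}. Set
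\[
q=\frac1{64\gamma^3},\qquad\varepsilon=\frac{q^2}{4\gamma},\qquad J=\lceil6\log_2d\rceil,\qquad M_0=2Kd(J+1)+1.
\]
A \emph{phase} starts from empty data structures and consists of at most $M_0$ calls to \textsc{Update}. Arcs, levels, $z$, and $\Phi$ are as in Section~\ref{sec:warmup}, except that only levels $0,\dots,J$ exist. Each $G_j$ is stored in the structure of Lemma~\ref{lem:route}. All live arcs are also stored in the structure of Lemma~\ref{lem:label}, with $\kappa=\gamma q$ and
\begin{equation}\label{eq:data}
\ell_e=1/\theta_e,\qquad g_e=z_e/\theta_e.
\end{equation}
There, we multiply lengths and gradients by $2^J$ to make the lengths integral, and we treat a change of $z_e$ as a deletion and an insertion. The estimate is $\hat w=2^{-J}y$.

The solver of Proposition~\ref{prop:solver} allows an arc to be changed only just after it is reported. We therefore represent an arc in the solver by parallel \emph{copies}. Each live arc has one \emph{current} copy, with the data \eqref{eq:data}. When we change $z_e$ ourselves, this copy becomes \emph{stale} and keeps its data. The next time a stale copy is reported, we \emph{disable} it by setting its length to $d^3$ and its gradient to zero.

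The \emph{drift} $\delta_b$ of a current or stale copy $b$ is the change in $\ell_b\varphi_b$ since its insertion or its last processed report. Thus $|\delta_b|\le2\varepsilon$ when $b$ is reported, and $|\delta_b|\le\varepsilon$ at other times. Algorithm~\ref{alg:fast} gives the update.

\begin{algorithm}[t]
\caption{\textsc{Update}$(u,v)$ in subpolynomial amortized time}\label{alg:fast}
\begin{algorithmic}[1]
\State Call \textsc{Route}$(u,v)$ in each of $G_0,\dots,G_J$. If no call fails, declare an \emph{overflow} and return.
\State Let $j$ be the least level at which the call fails.
\If{$j\ge1$}\label{line:first}
  \State Let $\xi$ be the flow returned for $G_{j-1}$.
  \For{each arc $a$ with $\xi_a\ne0$}
    \State Set $z_a\gets z_a-4\xi_a$, and declare the current copy of $a$ stale.\label{line:push}
    \State If $|z_a|\ge1$ or $a$ has $40\gamma$ copies, retire $a$. Otherwise, insert a new current copy.
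  \EndFor
\EndIf
\State Create a live arc $e=(u,v)$ of level $j$ with $z_e=0$, and insert its current copy.\label{line:create}
\While{\textsc{Step} succeeds}\label{line:loop}
  \State Disable all reported stale copies.
  \For{each reported current copy $b$, belonging to an arc $a$}
    \State Set $z_a\gets z_a+\delta_b$.
    \State If $|z_a|\ge1$, retire $a$ and disable $b$. Otherwise, set the gradient of $b$ to $z_a/\theta_a$.
  \EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

When the loop ends, the solver's certificate applies in particular to the current copies. So the live arcs form a $\gamma q$-balanced graph, and Lemma~\ref{lem:label} gives
\begin{equation}\label{eq:approx}
\bigl|z_e-\theta_e\bigl(\hat w(e^+)-\hat w(e^-)\bigr)\bigr|\le\gamma^2q=\frac1{64\gamma}\qquad\text{for all live }e.
\end{equation}

The next two lemmas use only that each call has $\hat w(u)\le\hat w(v)$, so they also hold under corruptions.

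\begin{lemma}\label{lem:phase}
A phase creates fewer than $M_0$ arcs, performs at most $M_0/(q\varepsilon)$ successful steps, and takes $d^{1+o(1)}$ time.
\end{lemma}
\begin{proof}
For a current or stale copy $b$, let $\zeta_b=g_b/\ell_b$. Then $|\zeta_b|<1$, and $\zeta_b=z_a$ if $b$ is the current copy of $a$. We track
\[
\Psi=\Phi-2\sum_{b\text{ current or stale}}\zeta_b\delta_b,
\]
which starts at zero. Consider a moment just before a call to \textsc{Step}, when $m$ arcs have been created and $S$ steps have succeeded. At most $(\gamma+1)m\le2\gamma m$ copies exist. The changes to $\Psi$ so far are as follows.

\emph{New arcs.} In Lines~\ref{line:first}--\ref{line:create}, the sum over copies does not change, because new copies have no drift. For $j\ge1$, we have $\norm{\xi}_1\le\gamma/8$, so \eqref{eq:unit} and \eqref{eq:approx} give
\[
\inpr{z,\xi}\ge2^{j-1}\bigl(\hat w(v)-\hat w(u)\bigr)-\frac{\norm{\xi}_1}{64\gamma}\ge-\frac1{512}.
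\]
By \eqref{eq:gain}, these lines increase $\Psi$ by at least $0.7$, not counting retirements. For $j=0$, the increase is one.

\emph{Steps.} A step changes $\delta_b$ by $\ell_b\Delta_b$. Disabled copies have zero gradient, so $\Psi$ increases by $-2\inpr{g,\Delta}\ge2q\varepsilon$.

\emph{Reports of current copies.} Adding $\delta_b$ to $z_a$ and resetting the drift changes $\Psi$ by exactly $-\delta_b^2\ge-4\varepsilon^2$. The total loss is at most $4\varepsilon^2\gamma S/q=q\varepsilon S$.

\emph{Reports of stale copies.} Disabling a stale copy loses at most $4\varepsilon$, and this happens once per copy. The total loss is at most $8\varepsilon\gamma m$.

\emph{Retirements.} Retiring an arc with $|z_a|\ge1$ does not decrease $\Psi$. At most $2\gamma m/(40\gamma)=m/20$ arcs are retired for having too many copies, and each loses at most one.

Since $|\Psi-\Phi|\le4\varepsilon\gamma m$ and $12\varepsilon\gamma\le1/20$, we obtain
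\begin{equation}\label{eq:count}
\frac m2+q\varepsilon S\ \le\ \Phi\ \le\ \#\{\text{live arcs}\}.
\end{equation}
In particular $S\le m/(q\varepsilon)$, so the loop in Line~\ref{line:loop} terminates.

When an arc of level $j$ was created, \textsc{Route} failed in $G_j$. At that time, $G_j$ contained all earlier arcs of level $j$ that are still live. Hence Lemma~\ref{lem:sparse} applies to the arcs of $G_j$ in order of creation, and at most $Kd(J+1)$ arcs are live. Now \eqref{eq:count} gives $m<M_0$.

The bounds on $m$ and $S$ show that the numbers of copies, reports, and changes to live arcs are at most $M_0\gamma^{O(1)}=d^{1+o(1)}$. This is a valid choice of $N\le d^2$ for Proposition~\ref{prop:solver} and Lemma~\ref{lem:label}. Each of the $J+1$ structures of Lemma~\ref{lem:route} receives $O(M_0)$ operations. The time bound follows.
\end{proof}

\begin{lemma}\label{lem:flow}
Between the updates of a phase, let $A=\sum_e\theta_e|r_e|$, summed over all arcs created in the phase, and let $B$ be the same sum over the false arcs. Then $A\le8dM_0+17B$.
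\end{lemma}
\begin{proof}
Define $f_e$ as the sum of $2\theta_e$, the terms $-4\theta_e\xi_e$ from all executions of Line~\ref{line:push} on $e$, and the solver's flows on all copies of $e$. Apart from the creation of level-$0$ arcs, $f$ changes only by circulations. So \eqref{eq:balance} holds for $f$.

The difference $f_e-\theta_e(2+z_e)$ is the part of the flow on the copies of $e$ that was never added to $z_e$. Each of the at most $40\gamma$ copies contributes at most $2\varepsilon\theta_e$ in absolute value before it is disabled, for a total of at most $\theta_e/8$. The flow added to copies after they are disabled is at most $S\varepsilon/d^3\le M_0/(qd^3)\le1/8$ in total. Since $|z_e|\le3/2$ and $\theta_e\ge1$, we have $\theta_e/4\le f_e\le4\theta_e$. Then \eqref{eq:balance} gives $(A-B)/4-4B\le2dM_0$.
\end{proof}

\begin{theorem}\label{thm:main}
With uncorrupted feedback, the deterministic proper learner given by Algorithm~\ref{alg:fast} achieves
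\[
M_T=O(d\log d)\qquad\text{and}\qquad R_T=O(d\log d)
\]
for every $T$. Its total update time is $d^{1+o(1)}$, and it evaluates any coordinate of $\hat w_t$ in $d^{o(1)}$ time.
\end{theorem}
\begin{proof}
No arc is false. During the first $M_0$ calls, Lemma~\ref{lem:flow} therefore gives $\theta_e\le8dM_0<2^J$ for every arc. So $G_J$ stays empty, no call overflows, and every call creates an arc. By Lemma~\ref{lem:phase}, there are fewer than $M_0=O(d\log d)$ calls. The whole run is thus one phase, and the time bounds follow from Lemmas~\ref{lem:label} and~\ref{lem:phase}.
\end{proof}

\paragraph{Time complexity.}
Apart from updates, round $t$ costs $n_td^{o(1)}$ time and one optimization call, and a mistake adds $O(n_t)$ membership queries. For pairwise comparisons, $T$ rounds take $(T+d)\,d^{o(1)}$ time altogether. The full vector $\hat w_t$ can be written out in $d^{1+o(1)}$ time whenever it is wanted.

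\section{$O(d\log d+Cd)$ Mistakes under Corruptions}\label{sec:corrupted}
Under corruptions, we run Algorithm~\ref{alg:fast} and start a new phase after every $M_0$ mistakes. Without corruptions, this is the learner of Theorem~\ref{thm:main}.

The learner of \citet{OS26} also restarts. It does so when the observed arcs form a directed cycle, which a single corruption can cause. Our learner tolerates cycles. The flow on a false arc is tied to its scale, and reaching a large scale requires support from earlier arcs. As a result, a restart needs many corruptions.

\begin{lemma}\label{lem:restart}
A phase with $M_0$ mistakes contains at least $\log_2d$ corrupted rounds.
\end{lemma}
\begin{proof}
With $A$ and $B$ as in Lemma~\ref{lem:flow}, let $Y=8dM_0+17B$. Then $A\le Y$ between updates, and initially $Y\le d^3$.

Consider the creation of an arc $e$. If its level is zero, then $\theta_e|r_e|\le d\le Y/4$. Otherwise, \eqref{eq:unit} gives $r_e=\sum_a\xi_ar_a$, where $|\xi_a|\le1/8$ and $\theta_a=\theta_e/2$ on the support of $\xi$. Hence $\theta_e|r_e|\le A/4\le Y/4$, with $A$ and $Y$ evaluated before the update. A false arc therefore multiplies $Y$ by at most $1+17/4<8$, and other arcs leave $Y$ unchanged.

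By Lemma~\ref{lem:phase}, one of the $M_0$ calls overflows. At that time $G_J$ is non-empty, so $A\ge2^J\ge d^6$. If $i$ false arcs have been created by then, we get $d^6\le Y\le8^id^3$, that is, $i\ge\log_2d$. These arcs come from distinct corrupted rounds.
\end{proof}

\begin{theorem}\label{thm:corrupted}
With at most $C$ corrupted rounds, the restarted learner achieves
\[
M_T=O(d\log d+Cd)\qquad\text{and}\qquad R_T=O(d\log d+Cd)
\]
for every $T$. Its total update time is $(d+M_T)\,d^{o(1)}$, and it evaluates any coordinate of $\hat w_t$ in $d^{o(1)}$ time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:restart}, at most $C/\log_2d$ phases are completed. Hence $M_T\le M_0(1+C/\log_2d)=O(d\log d+Cd)$. There are at most $1+M_T/M_0$ phases, and each takes $d^{1+o(1)}$ time by Lemma~\ref{lem:phase}.
\end{proof}

\section{Lower Bound}\label{sec:lower}
Two standard adversaries show that both terms of the mistake bound are necessary.

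\begin{theorem}\label{thm:lower}
For every deterministic proper learner and every $C\ge0$, there is an instance with action sets of the form $\{\e_u,\e_v\}$ and at most $C$ corrupted rounds on which $M_T=\Omega(d\log d+Cd)$.
\end{theorem}
\begin{proof}
It suffices to force each term separately. Since the learner is deterministic, we may simulate it and choose $w^*$ afterwards.

For the first term, run merge sort on $[d]$. Present each comparison as an action set, and let the agent take the action that was not recommended. Every sequence of outcomes in merge sort is consistent with its output order, from which we define $w^*$. Every execution makes $\Omega(d\log d)$ comparisons, and each one is a mistake.

For the second term, read indices modulo $d$. In each round, some $i$ satisfies $\hat w_t(i)\le\hat w_t(i+1)$. Take $X_t=\{\e_i,\e_{i+1}\}$, $\hat x_t=\e_{i+1}$, and $x_t=\e_i$. After $Cd$ rounds, some index $i_0$ has been used at most $C$ times. Choose $w^*(i_0+1)>w^*(i_0+2)>\dots>w^*(i_0)$. Then only the rounds that used $i_0$ are corrupted, and all $Cd$ rounds are mistakes.
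\end{proof}

The first adversary can also repeat each comparison until the recommendation changes. A deterministic proper learner with a finite mistake bound must therefore change its estimate $\Omega(d\log d)$ times. So the total update time in Theorem~\ref{thm:main} is optimal up to a factor $d^{o(1)}$.

\section{Conclusion and Discussion}\label{sec:conclusion}
Under M-convex action sets, the optimal mistake bound can be attained deterministically with subpolynomial amortized update time. The same learner has the best dependence on corruptions available to deterministic proper learners.

Several questions remain. The factor $d^{o(1)}$ is large, and a simple learner with polylogarithmic update time would be valuable. Our update time is amortized, and we do not know how to make it worst-case while keeping $O(d\log d)$ mistakes. Finally, Theorem~\ref{thm:lower} concerns mistakes, and its $Cd$ term uses both determinism and properness. Other learners, or bounds on regret alone, may have a smaller dependence on $C$. Our results do not show whether such guarantees are attainable at the same speed.

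\appendix
\section{Proof of Lemma~\ref{lem:label}}\label{app:label}
In this appendix, $\gamma=N^{o(1)}$ is at least $\log N$ and bounds the factor of Proposition~\ref{prop:cover} for all sizes up to $N^2$. Put
\[
k=\bigl\lceil\exp\bigl(\sqrt{\ln N\ln\gamma}\bigr)\bigr\rceil,
\]
so that $k=N^{o(1)}$ and $\gamma=k^{o(1)}$. Distances ignore the directions of arcs. We keep all graphs simple by subdividing each arc twice, giving the two additional pieces zero length and gradient.

We maintain graphs $\mathcal G_0,\mathcal G_1,\dots,\mathcal G_L$, where $\mathcal G_0$ is the input. Let $N_i$ bound the number of arcs of $\mathcal G_i$ at any time, and let $\Lambda_i$ bound its finite distances between updates of the input. We start with $N_0=3N$ and $\Lambda_0=N^{c+1}$, and we stop at the first $L$ with $2N_L<k$.

\paragraph{Terminals.}
The \emph{search from $v$} is Dijkstra's algorithm from $v$, with ties broken by vertex index. We keep adjacency lists sorted by length and then by index, so its first $k$ extractions take $\mathrm{poly}(k)$ time.

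For $i<L$, we maintain a set $Z_i$ of \emph{terminals} of $\mathcal G_i$, initially empty. We add both ends of every inserted or deleted arc to $Z_i$. After every $\lceil N_i/k\rceil$ updates, we reset $Z_i$ as follows. For each vertex in a component with at least $k$ vertices, take the first $k$ vertices extracted by its search, and let $Z_i$ be a greedy hitting set for these sets. Then $|Z_i|=O((N_i/k)\log N)$ at all times. An update causes $O(\log N)$ changes of $Z_i$ and takes $\mathrm{poly}(k)$ time, both amortized. We set $Z_L=\emptyset$.

Until it extracts a terminal, a search proceeds exactly as it would have at the last reset, because arcs at non-terminals are unchanged. This gives the following property at every level.
\begin{quote}
$(\ast)$ Within $k$ extractions, the search from any vertex either extracts a terminal or exhausts a component that has no terminal.
\end{quote}

\paragraph{The next graph.}
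For each power of two $D\in[1/(12\gamma),2\Lambda_i]$, maintain the forest of Proposition~\ref{prop:cover} for $\mathcal G_i$ with radius $D$. Mark the representatives of terminals. In each tree, take the minimal subtree containing the marked nodes, and suppress its unmarked nodes of degree two. Each remaining edge stands for a walk in $\mathcal G_i$, and it receives the length and gradient of that walk. The graph $\mathcal G_{i+1}$ is the union of these compressed forests, with all representatives of a terminal identified with that terminal.

Marking or unmarking a node changes $O(1)$ compressed edges. So does linking or cutting an edge, since we may temporarily mark its ends. Dynamic trees find these changes and the required path sums in polylogarithmic time. After each update of $\mathcal G_i$, we pass the net changes to $\mathcal G_{i+1}$, deletions first.

The construction has two properties.
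\begin{enumerate}
\item[(a)] Walks of $\mathcal G_{i+1}$ map to walks of $\mathcal G_i$ with the same length and gradient. So $\mathcal G_{i+1}$ has integer lengths, and it is $\kappa$-balanced whenever $\mathcal G_i$ is.
\item[(b)] Terminals at finite distance $s$ in $\mathcal G_i$ are at distance at most $2\gamma s$ in $\mathcal G_{i+1}$. For $s\ge1$, use the radius $D\in[s,2s)$. For $s=0$, use the smallest radius, for which $\gamma D<1$, and integrality.
\end{enumerate}
Every vertex of $\mathcal G_{i+1}$ is within distance $2\gamma\Lambda_i$ of a vertex of $Z_i$, and its arcs have length at most $2\gamma\Lambda_i$. We may therefore take $\Lambda_{i+1}=6\gamma\Lambda_i$.

There are $O(\log N)$ radii. Hence, for some $\beta=O(\gamma\log^2N)$, we may take $N_{i+1}=\beta N_i/k$, and the bound on the total number of updates grows by a factor of at most $\beta$ per level. It follows that $L=O(\log N/\log k)$ and $\gamma^L=k^{O(1)}=N^{o(1)}$. Thus all lengths and radii stay polynomially bounded, every level receives $N^{1+o(1)}$ updates, and the total update time is $N^{1+o(1)}$.

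\paragraph{Local potentials.}
From now on, suppose that the input is $\kappa$-balanced. By (a), so is every $\mathcal G_i$. We call a function $y$ on a set of vertices \emph{$\lambda$-accurate} if
\[
|y(v)-y(u)-g(W)|\le\lambda\,\ell(W)
\]
for all $u,v$ in its domain and all walks $W$ from $u$ to $v$. If the domain is a union of components, it suffices to check single arcs.

For vertices $r$ and $v$ in one component, define
\[
h_r(v)=\min\{g(W)+3\kappa\,\ell(W):W\text{ is a walk from }r\text{ to }v\}.
\]
Closed walks have non-negative cost, so the minimum exists and $h_r(r)=0$. Extending a walk by one arc, in either direction, shows that $h_r$ is $3\kappa$-accurate. If $W$ attains the minimum and $P$ is a shortest path from $r$ to $v$, then
\[
3\kappa\bigl(\ell(W)-\ell(P)\bigr)\le g(P)-g(W)\le\kappa\bigl(\ell(W)+\ell(P)\bigr).
\]
Therefore
\begin{equation}\label{eq:local}
\ell(W)\le2\dist(r,v).
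\end{equation}

\paragraph{Definition of the vector.}
We define $y_i$ on $\mathcal G_i$ for $i=L,\dots,0$. On a component without terminals, let $y_i=h_r$, where $r$ is its vertex of least index. This defines $y_L$.

Now consider a component with a terminal. Let $\rho(v)=\dist(v,Z_i)$. Let $t(v)$ be the first terminal extracted by the search from $v$, and let $P_v$ be the shortest path found by the search, directed from $t(v)$ to $v$. Put
\[
\bar y(v)=y_{i+1}(t(v))+g(P_v).
\]
If $\rho(v)=0$, set $y_i(v)=\bar y(v)$. For the other vertices we average over clusters, treating clusters of different trees or radii as distinct. For a cluster $U$ of radius parameter $D$, whose vertex of least index is $r$, define
\begin{align*}
y_U(v)&=\bar y(r)+h_r(v),\\
\omega_U(v)&=\max\bigl\{0,\ \min\{\dist(v,U^{\mathrm c}),\ D,\ \rho(v)-2\gamma D,\ 7\gamma D-\rho(v)\}\bigr\}.
\end{align*}
If $\rho(v)>0$, set
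\[
y_i(v)=\sum_U\frac{\omega_U(v)}{\omega(v)}\,y_U(v),\qquad\text{where}\quad\omega(v)=\sum_U\omega_U(v).
\]

We record three facts about the weights. First, each $\omega_U$ is $1$-Lipschitz with respect to distance. Second, $\omega_U(v)>0$ implies $v\in U$ and $2\gamma D<\rho(v)<7\gamma D$. This leaves at most two radii, so at most $2\gamma$ weights are positive at $v$. Third, if $\rho(v)>0$, then $\rho(v)\ge1$, and some radius satisfies $3\gamma D\le\rho(v)<6\gamma D$. The cluster containing the ball of radius $D$ around $v$ then has weight $D$. Hence $\omega(v)\ge\rho(v)/(6\gamma)$.

\paragraph{Query time.}
To compute $y_i(v)$, run the search from $v$. If it exhausts a component without terminals, then by $(\ast)$ the Bellman--Ford algorithm gives $y_i(v)$ in $\mathrm{poly}(k)$ time. If $\rho(v)=0$, one recursive query suffices.

Otherwise, the at most $k$ extracted vertices include all vertices at distance less than $\rho(v)$. We find the clusters containing $v$ from its representatives. Let $U$ be one of them, with $2\gamma D<\rho(v)$. All of $U$ is within distance $\gamma D$ of $v$, so testing the extracted vertices for membership gives $U$, its least vertex $r$, and $\omega_U(v)$. By \eqref{eq:local}, the walk defining $h_r(v)$ has length at most $2\gamma D$. It therefore stays among the extracted vertices, where Bellman--Ford finds it. Finally, $\bar y(r)$ takes one more search and one query to $y_{i+1}$, and we need it only if $\omega_U(v)>0$.

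A query thus takes $\mathrm{poly}(k)$ time and makes at most $2\gamma$ recursive queries. The total time is $(2\gamma)^L\mathrm{poly}(k)=N^{o(1)}$.

\paragraph{Accuracy.}
We show by downward induction that $y_i$ is $\lambda_i$-accurate for $\lambda_i=3\kappa(600\gamma^3)^{L-i}$. This holds on components without terminals, and in particular for $i=L$.

Let $i<L$, and let $W$ be a walk of $\mathcal G_i$ between two terminals. By (b), they are joined by a walk $W'$ of $\mathcal G_{i+1}$ with $\ell(W')\le2\gamma\,\ell(W)$. By (a) and balance, $|g(W)-g(W')|\le(2\gamma+1)\kappa\,\ell(W)$. So the restriction of $y_{i+1}$ to $Z_i$ is $\lambda$-accurate in $\mathcal G_i$, where $\lambda=3\gamma\lambda_{i+1}\ge3\kappa$.

The \emph{candidates} at $v$ are the values $y_U(v)$ with $\omega_U(v)>0$, or the single value $\bar y(v)$ if $\rho(v)=0$. Every candidate is within $6\kappa\rho(v)$ of $y_{i+1}(t)+g(W)$, for some terminal $t$ and some walk $W$ from $t$ to $v$ with $\ell(W)\le2\rho(v)$. This is clear for $\bar y(v)$. For $y_U(v)$, follow $P_r$ and then a shortest path from $r$ to $v$. The length is at most $\rho(v)+2\gamma D\le2\rho(v)$, and the claim follows because $h_r$ is $3\kappa$-accurate.

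Fix an arc $e=(u,v)$, and let $R=\max\{\rho(u),\rho(v)\}$. Take any candidates $a$ at $u$ and $a'$ at $v$. Joining their walks through $e$ gives a walk between terminals of length at most $4R+\ell_e$. Hence
\begin{equation}\label{eq:candidates}
|a'-a-g_e|\le\lambda(4R+\ell_e)+12\kappa R\le\lambda(8R+\ell_e).
\end{equation}
If $\rho(u)=0$ or $\rho(v)=0$, then $R\le\ell_e$, and averaging gives $|y_i(v)-y_i(u)-g_e|\le9\lambda\ell_e$.

Otherwise, the normalized weights at $u$ and $v$ are two distributions on clusters. By the three facts above, their total variation distance is at most
\[
\frac{\sum_U|\omega_U(u)-\omega_U(v)|}{\max\{\omega(u),\omega(v)\}}\le\frac{4\gamma\,\ell_e}{R/(6\gamma)}=\frac{24\gamma^2\ell_e}{R}.
\]
Couple them so that they differ with at most this probability. When they choose the same cluster $U$, we use $|y_U(v)-y_U(u)-g_e|\le3\kappa\ell_e$. When they differ, we use \eqref{eq:candidates}. This yields
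\[
|y_i(v)-y_i(u)-g_e|\le3\kappa\ell_e+\min\Bigl\{1,\frac{24\gamma^2\ell_e}{R}\Bigr\}\lambda(8R+\ell_e)\le200\gamma^2\lambda\,\ell_e=\lambda_i\ell_e,
\]
which completes the induction. Since $\lambda_0=\kappa N^{o(1)}$, the vector $y=y_0$ satisfies the lemma. \qed

\end{document}
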